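# Generic convergence rates of inexact accelerated proximal gradient algorithms and the dimension of the exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study FISTA when its $k$-th subproblem is solved with a function-value error $\mathcal O(k^{-\alpha})$. The known general bounds give convergence for $\alpha>2$ and the rate $\mathcal O(k^{-2})$ for $\alpha>4$. We prove that, for every convex composite objective on $\mathbb R^N$ and almost every added linear term, the unmodified algorithm has the rate $\mathcal O(k^{-\alpha})$ whenever $\alpha>1$. More precisely, if $\max\{0,\alpha-2\}<\gamma\le\alpha$, the linear terms for which the rate $\mathcal O(k^{-\gamma})$ can fail form a null set of Hausdorff dimension at most $\max\{N-1,\,N-2+4\gamma/(\alpha+\gamma)\}$. For stochastic errors, which may be biased and unbounded, the generic rate in expectation is $k^{1-\alpha}$, $k^{-2}\ln k$ or $k^{-2}$ according as $1<\alpha<3$, $\alpha=3$ or $\alpha>3$. The rates, the dimension and the threshold $\alpha>1$ are all sharp. The results also apply to the catalyst scheme and to almost every regularized linear inverse problem.

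## 1 Introduction

In a linear inverse problem one recovers $x\in\mathbb R^N$ from noisy data $b\approx Ax$, where $A\in\mathbb R^{M\times N}$ is often singular. A standard remedy for the singularity is to add a convex regularizer $g$, such as the $\ell_1$ norm or the nuclear norm, and solve

$$\min_x\ \tfrac12\|Ax-b\|^2+g(x).\tag{1.1}$$

This is an instance of the composite model

$$\min_{x\in\mathbb R^N}\{F(x)=f(x)+g(x)\},\tag{1.2}$$

where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous.

FISTA [2] solves (1.2) at the rate $\mathcal O(k^{-2})$, but its subproblems often have to be solved approximately. For subproblem errors $\mathcal O(k^{-\alpha})$, deterministic or in conditional expectation, Sun, Barrio, Jiang and Cheng [16, Theorems 1 and 2] give the rates in the second column of the table below. The third column comes from the estimate of Schmidt, Le Roux and Bach [13], which gives the best general rates we know of for this algorithm and error model.

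| | [16] | [13] | Here, deterministic | Here, stochastic |
|---|---|---|---|---|
| $1<\alpha\le2$ | none | none | $k^{-\alpha}$ | $k^{1-\alpha}$ |
| $2<\alpha<3$ | $k^{1-\alpha/2}$ | $k^{2-\alpha}$ | $k^{-\alpha}$ | $k^{1-\alpha}$ |
| $\alpha=3$ | $k^{-1/2}$ | $k^{-1}$ | $k^{-3}$ | $k^{-2}\ln k$ |
| $3<\alpha<4$ | $k^{1-\alpha/2}$ | $k^{2-\alpha}$ | $k^{-\alpha}$ | $k^{-2}$ |
| $\alpha=4$ | $k^{-2}\ln^3k$ | $k^{-2}\ln^2k$ | $k^{-4}$ | $k^{-2}$ |
| $\alpha>4$ | $k^{-2}$ | $k^{-2}$ | $k^{-\alpha}$ | $k^{-2}$ |

The earlier rates hold for every problem, whereas ours hold for almost every problem. This restriction is unavoidable: Section 5 shows that no exponent larger than $\alpha-2$ holds for all problems. We therefore ask how large the set of bad problems can be, and we measure it inside the family

$$F_u(x)=F(x)-\langle u,x\rangle,\qquad u\in U:=\{u\in\mathbb R^N: F_u\text{ has a minimizer}\}.\tag{1.3}$$

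If $F$ has a nonempty bounded solution set, then $U$ is a neighborhood of $0$. We impose no further structure on $f$ or $g$.

There are three contributions. –1– For deterministic errors, we show that the objective gap decays as fast as the errors for almost every $u$, and we bound the dimension of the exceptional set for each rate between $k^{2-\alpha}$ and $k^{-\alpha}$. –2– We prove the corresponding result for stochastic errors. –3– We prove matching lower bounds for the rates, for the dimension and for the range of $\alpha$.

Section 2 recalls the algorithm and earlier work and collects the convex analysis we need. Section 3 proves the rates. Section 4 applies them to the catalyst scheme and to (1.1). Section 5 contains the lower bounds, and Section 6 concludes.

## 2 FISTA algorithm and preliminaries

Fix $r>L$. Each step of FISTA minimizes

$$Q_r(z,y)=\langle z-y,\nabla f(y)\rangle+\frac r2\|z-y\|^2+g(z).\tag{2.1}$$

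(Formula (2.1) of [16] prints $\nabla f(z)$, but the optimality condition (3.14) used there is that of the standard model above.)

Errors in the value of $Q_r$ were analyzed in [13]. Villa et al. [18] weaken the required decay by using a stricter notion of error. Aujol and Dossal [1] weaken it by reducing the momentum; for the present errors they still need $\sum_k\sqrt{\varepsilon_k}<\infty$. Salzo [12] proves convergence of the iterates under summability conditions and also treats unbiased stochastic gradients.

Faster rates are known under additional structure. Inexact methods with momentum tuned to a strong convexity constant are studied in [11, 13]. Exact FISTA-type methods converge linearly under strong convexity [7], and locally under partial smoothness and nondegeneracy [8]. Sebbouh, Dossal and Rondepierre [14] combine growth conditions and perturbations in continuous time. For the damping of FISTA, their integrability conditions correspond to at least $\alpha>4$.

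### 2.1 Inexact FISTA algorithm

We use the scheme of [16] without change.

> **Inexact FISTA with constant stepsize**
>
> **Input:** $x^1\in\operatorname{dom}g$ and $r>L$.
>
> **Step 0:** Set $x^0=x^1$ and $t_0=1$.
>
> **Step $k\ge1$:** Set
> $$t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad \beta_k=\frac{t_{k-1}-1}{t_k},\qquad y^k=x^k+\beta_k(x^k-x^{k-1}),$$
> and compute $x^{k+1}\approx\arg\min_zQ_r(z,y^k)$.

We call the sequence $(x^k)$ a *run*. Its errors are

$$\xi_k=Q_r(x^{k+1},y^k)-\min_zQ_r(z,y^k).$$

Throughout, $\varepsilon_k=\epsilon k^{-\alpha}$ with an arbitrary $\epsilon>0$. The two error rules are:

1. $\mathcal R_d$: $\xi_k\le\varepsilon_k$.
2. $\mathcal R_s$: $\mathbb E[\xi_k\mid\mathcal F_k]\le\varepsilon_k$, where $(\mathcal F_k)$ is a filtration, $x^k$ is $\mathcal F_k$-measurable, and $x^1$ is deterministic.

For $F_u$, the linear term is included in $f$. Dividing the objective by $r$, **we assume from now on that $r=1$**, and we put $\kappa=1-L\in(0,1]$.

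**Lemma 1.** *For $k\ge1$ we have $t_k^2-t_k=t_{k-1}^2$, $\ \frac{k+2}2\le t_k\le k+1$, $\ 0\le\beta_k\le1$ and $1-\beta_k\le\frac4{k+2}$.*

*Proof.* The recursion gives the identity and $\frac12\le t_k-t_{k-1}\le1$. The rest follows from $t_0=1$ and $1-\beta_k=(t_k-t_{k-1}+1)/t_k$. □

### 2.2 Preliminaries

For $0<\nu\le\frac12$, we say that $F$ satisfies $(G_\nu)$ if there are a minimizer $x^*$ and a constant $D\ge1$ such that

$$\|x-x^*\|\le D\big[(F(x)-\min F)^\nu+F(x)-\min F\big]\quad\text{for all }x.\tag{$G_\nu$}$$

This requires growth of order $1/\nu$ near $x^*$, but only linear growth at infinity. Let $\varphi(u)=\sup_x\{\langle u,x\rangle-F(x)\}$ be the conjugate of $F$.

**Lemma 2.** *Let $1<q\le2$ and let $x^*$ minimize $F_u$. Suppose that*

$$\psi(h):=\varphi(u+h)-\varphi(u)-\langle x^*,h\rangle\le C\|h\|^q\quad\text{for }\|h\|\le\rho_0,$$

*where $\rho_0>0$. Then $F_u$ satisfies $(G_{1-1/q})$.*

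*Proof.* Put $\Delta=F_u(x)-\min F_u$. Fenchel's inequality gives $\Delta\ge\langle h,x-x^*\rangle-\psi(h)$. Hence $\|x-x^*\|\le\Delta/\rho+C\rho^{q-1}$ for $0<\rho\le\rho_0$. Take $\rho=\min\{\rho_0,\Delta^{1/q}\}$, or let $\rho\to0$ if $\Delta=0$. □

The next lemma is essentially known. Its case $q=2$ follows from Alexandrov's theorem on second derivatives of convex functions; see [4] for genericity in the family (1.3). For $q<2$ it is a dual form of the dimension bound for pointwise Hölder exponents of convex functions; see Buczolich and Seuret [3]. We prove the form we use. Here $\mathcal H^s$ denotes Hausdorff measure.

**Lemma 3.** *For $1<q\le2$, let $Z_q$ be the set of $u\in U$ for which $F_u$ does not satisfy $(G_{1-1/q})$. Then $\mathcal H^{N-2+q}(Z_q)=0$.*

*Proof.* Put $s=N-2+q>N-1$ and $\Omega=\operatorname{int}\operatorname{dom}\varphi$. The set $U\setminus\Omega$ lies in the boundary of a convex set, so it is $\mathcal H^s$-null.

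On $\Omega$, the distributional Laplacian of $\varphi$ is a nonnegative Radon measure $\mathfrak m$. The upper $s$-density of a Radon measure is finite $\mathcal H^s$-almost everywhere [10, Theorem 6.9]. Thus, for $\mathcal H^s$-almost every $u\in\Omega$, we have $\mathfrak m(B(u,t))=\mathcal O(t^s)$ as $t\to0$.

Fix such a $u$, take $x^*\in\partial\varphi(u)$, and define $\psi$ as in Lemma 2. Green's formula, applied after mollification, shows that the mean of $\psi$ over the sphere of radius $\rho$ is

$$c_N\int_0^\rho t^{1-N}\,\mathfrak m(B(u,t))\,dt=\mathcal O(\rho^q).$$

The function $\psi$ is convex and nonnegative. So, for $\|h\|=\rho$, the value $\psi(h)$ is at most the mean of $\psi$ over $B(h,\rho)$, which is at most $2^N$ times its mean over $B(0,2\rho)$. Hence $\psi(h)=\mathcal O(\|h\|^q)$, and Lemma 2 applies. □

## 3 Convergence rates of the inexact FISTA algorithm

Fix a minimizer $x^*$ of the objective. We write

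$$\Delta_k=F(x^k)-\min F,\qquad d_k=\|x^k-x^*\|,\qquad v_k=x^k-x^{k-1},\qquad\delta_k=\sqrt{\xi_k}.$$

We use the usual mechanical energy and the energy of Beck and Teboulle [2]:

$$E_k=\Delta_k+\tfrac12\|v_k\|^2,\qquad W_k=t_{k-1}^2\Delta_k+\tfrac12\|z^k-x^*\|^2,\qquad z^k=x^{k-1}+t_{k-1}v_k.$$

Their dissipation is measured by

$$p_k=\|x^{k+1}-y^k\|+\sqrt2\,\delta_k,\qquad s_k=p_k+(1-\beta_k)\|v_k\|.$$

For exact methods, the dissipation due to $\|x^{k+1}-y^k\|$ is the gradient-correction effect used in [7, 15]. Here we use it to absorb the errors.

### 3.1 Deterministic noise

We begin with three lemmas that hold for arbitrary runs. They will also serve in the stochastic case.

**Lemma 4.** *Every run satisfies*

$$\sqrt{E_{k+1}+\tfrac\kappa6s_k^2}\le\sqrt{E_k}+3\delta_k,\tag{3.1}$$

$$\sqrt{W_{k+1}+\tfrac\kappa4t_k^2p_k^2}\le\sqrt{W_k}+3t_k\delta_k,\tag{3.2}$$

$$\Delta_{k+1}\le d_{k+1}p_k+\tfrac12p_k^2,\qquad\|v_{k+1}-v_k\|\le s_k,\tag{3.3}$$

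$$\xi_k\le\Delta_{k+1}+\tfrac12\|x^{k+1}-y^k\|^2.\tag{3.4}$$

*Proof.* Write $y=y^k$, $Q=Q_1(\cdot,y)$, $\tilde x=\arg\min Q$, $a=x^{k+1}-y$ and $e=x^{k+1}-\tilde x$. Since $Q$ is $1$-strongly convex, $\|e\|\le\sqrt2\delta_k$. Smoothness and convexity of $f$ give

$$F(x)+\tfrac\kappa2\|x-y\|^2\le f(y)+Q(x)\le F(x)+\tfrac12\|x-y\|^2.$$

The upper bound at $x^{k+1}$ and the lower bound at $\tilde x$ prove (3.4). Combining the two bounds with $Q(x^{k+1})\le Q(x)-\frac12\|x-\tilde x\|^2+\xi_k$ gives, for every $x$,

$$F(x^{k+1})+\tfrac12\|x-\tilde x\|^2+\tfrac\kappa2\|a\|^2\le F(x)+\tfrac12\|x-y\|^2+\xi_k.\tag{3.5}$$

Take $x=x^k$ and use $\frac\kappa6s_k^2\le\frac\kappa2\|a\|^2+\xi_k+\frac12(1-\beta_k^2)\|v_k\|^2$. This gives

$$\Delta_{k+1}+\tfrac12\|v_{k+1}-e\|^2+\tfrac\kappa6s_k^2\le E_k+2\xi_k.$$

By the triangle inequality, deleting $e$ increases the square root of the left side by at most $\delta_k$. Since $1+\sqrt2<3$, we obtain (3.1).

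Next take $x=(1-1/t_k)x^k+x^*/t_k$ in (3.5) and multiply by $t_k^2$. We have $t_k(y-x)=z^k-x^*$ and $\frac\kappa4p_k^2\le\frac\kappa2\|a\|^2+\xi_k$. Convexity of $F$ then gives

$$t_k^2\Delta_{k+1}+\tfrac12\|z^{k+1}-x^*-t_ke\|^2+\tfrac\kappa4t_k^2p_k^2\le W_k+2t_k^2\xi_k,$$

and (3.2) follows in the same way.

Finally, $x=x^*$ gives $\Delta_{k+1}\le d_{k+1}(\|a\|+\|e\|)+\frac12\|a\|^2+\xi_k$. Together with $v_{k+1}-v_k=a-(1-\beta_k)v_k$, this proves (3.3). □

Dropping $p_k$ from (3.2) and summing recovers the rates of [13]. The next lemma shows that a run confined to a bounded sublevel set must lose energy.

**Lemma 5.** *Let $H>0$ and $\tau\ge1$ be such that $F(x)-\min F\le H$ implies $\|x-x^*\|\le\sqrt{\tau H}$. Put $c_0=10^{-4}\kappa$. Suppose that $E_k\le H/2$ and*

$$\sum_{j=i}^{l-1}\delta_j\le c_0\sqrt H\Big(1+\frac{l-i}\tau\Big)\qquad(k\le i\le l\le n).\tag{3.6}$$

*Then $E_l\le2H/5$ whenever $k+80\tau/\kappa\le l\le n$.*

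*Proof.* Put $R=\sqrt{\tau H}$. By (3.6), $\delta_j\le2c_0\sqrt H$ for $k\le j<n$.

First consider an interval $[i,l]\subset[k,n]$ on which $H/4\le E_j\le H$, and let $m=l-i$. All sums below run over $i\le j<l$. Summing the identity

$$\langle x^{j+1}-x^*,v_{j+1}\rangle-\langle x^j-x^*,v_j\rangle=\|v_{j+1}\|^2+\langle x^j-x^*,v_{j+1}-v_j\rangle$$

gives $\sum\|v_{j+1}\|^2\le2R\sqrt{2H}+R\sum s_j$. With (3.3) and $\frac32Rs_j\le\frac H8+\frac92\tau s_j^2$, we get

$$\frac{mH}4\le\sum E_{j+1}\le R\sqrt{2H}+\sum\Big(\tfrac32Rs_j+\tfrac12s_j^2\Big)\le H\sqrt{2\tau}+\frac{mH}8+5\tau\sum s_j^2.$$

Therefore

$$\frac\kappa6\sum s_j^2\ge\frac{\kappa mH}{240\tau}-\frac{\sqrt2H}{30}.$$

Squaring (3.1) gives $E_{j+1}+\frac\kappa6s_j^2\le E_j+7\sqrt H\delta_j$. Summing and using (3.6), we obtain

$$E_l\le E_i+\frac H{20}-\frac{\kappa(l-i)H}{480\tau}.\tag{3.7}$$

We now prove by induction on $l\in[k,n]$ that

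$$E_l\le\max\Big\{\frac H3,\ \frac H2-\frac{\kappa(l-k)H}{480\tau}\Big\}+\frac H{20}.\tag{3.8}$$

This holds for $l=k$. If it holds before $l$, then $E_{l-1}\le0.55H$, so $E_l\le H$ by (3.1). If $E_l<H/4$, there is nothing to prove. Otherwise, let $i\ge k$ be minimal with $E_j\ge H/4$ on $[i,l]$. Either $i=k$, or $E_{i-1}<H/4$ and then $E_i\le H/3$ by (3.1). In both cases (3.7) gives (3.8).

For $l-k\ge80\tau/\kappa$, the right side of (3.8) equals $23H/60<2H/5$. □

**Lemma 6.** *Let $\alpha>1$, let $F$ satisfy $(G_\nu)$, and assume that $\gamma:=\alpha/(3-4\nu)>\alpha-2$. Suppose a run satisfies $\delta_j\le\sqrt{\varepsilon_j}+\zeta_j$ for some real numbers $\zeta_j$, and set*

$$S_n=\max_{m\le n}\Big|\sum_{j<m}t_j\zeta_j\Big|.$$

*Then*

$$E_n\le C\Big(n^{-\gamma}+\frac{S_n^2}{n^2}\Big)\qquad(n\ge1),\tag{3.9}$$

*where $C$ depends only on the problem, $x^1$, $\epsilon$, $\alpha$ and $\nu$.*

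*Proof.* Step –1– (a global bound). We first show that

$$\sqrt{E_n}\le C(1+S_n/n).\tag{3.10}$$

Put $w_k=\sqrt{W_k}$ and $\bar w_n=\max_{k\le n}w_k$. Call step $k$ *small* if $p_k\le1/(4D)$.

For a small step, (3.3) and $(G_\nu)$ give $\Delta_{k+1}\le\frac14(1+2\Delta_{k+1})+\frac1{32}$. Hence $\Delta_{k+1}\le1$ and $d_{k+1}\le2D$. Since $\|z^{k+2}-x^*\|\le t_{k+1}(d_{k+1}+d_{k+2})$, it follows that

$$\text{if steps }k\text{ and }k+1\text{ are small, then }w_{k+2}\le3Dt_{k+1}.\tag{3.11}$$

Let $\pi_k=t_k\sqrt{\varepsilon_k}$ and $\theta_k=72D\sqrt{\varepsilon_k/\kappa}$. Because $\alpha>1$, we can fix $k_0$ such that $\sum_{k\ge k_0}\theta_k^2\le\frac12$ and $\frac12\le\pi_{k+1}/\pi_k\le2$ for $k\ge k_0$.

For $\theta\in[0,1]$, the Cauchy–Schwarz inequality gives $\sqrt{a^2+b^2}\ge(1-\theta^2)a+\theta b$. Applying this to (3.2) yields, for $k\ge k_0$,

$$w_{k+1}-w_k\le\theta_k^2w_{k+1}+3t_k\zeta_k+\big[3\pi_k-9\pi_k\mathbf 1_{\{k\text{ not small}\}}\big].\tag{3.12}$$

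For $m\le\min\{k_0,n\}$, summing (3.2) gives $w_m\le C+3S_n$. For $k_0<m\le n$, let $l$ be the last index in $[k_0,m]$ with $w_l\le3Dn$, or $l=k_0$ if there is none. By (3.11), no two consecutive steps in $[l,m-1]$ are small. So the brackets in (3.12) have a nonpositive sum over each consecutive pair in this interval. At most one bracket is unpaired, and it is at most $Cn$. Summing (3.12) gives

$$w_m\le w_l+\tfrac12\bar w_n+6S_n+Cn.$$

Taking the maximum over $m$, we obtain $\bar w_n\le C(n+S_n)$.

Since $x^1=z^1$ and $x^{k+1}=(1-1/t_k)x^k+z^{k+1}/t_k$, we have $d_k\le\sqrt2\bar w_k$. Also $v_n=(z^n-x^{n-1})/t_{n-1}$. Hence $E_n\le5\bar w_n^2/t_{n-1}^2$, which proves (3.10).

Step –2– (descent through energy levels). If $n$ is bounded or $S_n>n$, then (3.10) already gives (3.9). So let $n$ be large, let $S_n\le n$, and put $n_0=\lceil n/2\rceil$. By (3.10), there is a constant $H_0\ge1$ with $E_j\le H_0/2$ on $[n_0,n]$. Summation by parts with the decreasing weights $1/t_j$ gives

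$$\sum_{j=i}^{l-1}\delta_j\le(l-i)\sqrt{\varepsilon_{n_0}}+\frac{8S_n}n\qquad(n_0\le i\le l\le n).\tag{3.13}$$

For $H\le H_0$, condition $(G_\nu)$ allows the choice $\tau(H)=(2DH_0)^2H^{2\nu-1}\ge1$ in Lemma 5. Note that

$$\frac{\sqrt H}{\tau(H)}=\frac{H^{\alpha/(2\gamma)}}{(2DH_0)^2}.$$

Set $H_*=K(n^{-\gamma}+S_n^2/n^2)$. If the constant $K\ge1$ is large enough, then (3.13) implies (3.6) for every $H\in[H_*,H_0]$. If $H_*>H_0$, we are done.

Otherwise, starting at time $n_0$, apply Lemma 5 successively to the levels $H_i=(4/5)^iH_0$ with $H_i\ge H_*$. Each application provides the hypothesis of the next, because $2H_i/5=H_{i+1}/2$. There are $\mathcal O(\ln n)$ such levels. Each takes

$$\lceil80\tau(H_i)/\kappa\rceil=\mathcal O(n^{\gamma(1-2\nu)})=\mathcal O(n^{(\alpha-\gamma)/2})$$

steps. Since $\alpha-\gamma<2$, the total is less than $n-n_0$ for large $n$, uniformly in the run. The last application gives $E_n\le H_*$. □

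We can now state the main result. Define

$$\mathfrak d(\alpha,\gamma)=\max\Big\{N-1,\ N-2+\frac{4\gamma}{\alpha+\gamma}\Big\}.$$

**Theorem 1.** *Let $F$ be any objective of the form (1.2), let $r>L$, and let $\alpha>1$.*

*(a) Let $\max\{0,\alpha-2\}<\gamma\le\alpha$. There is a Lebesgue-null set $Z(\alpha,\gamma)$ of Hausdorff dimension at most $\mathfrak d(\alpha,\gamma)$ such that, for $u\in U\setminus Z(\alpha,\gamma)$, every run on $F_u$ obeying $\mathcal R_d$ satisfies*

$$F_u(x^k)-\min F_u=\mathcal O(k^{-\gamma}).$$

*The set does not depend on $x^1$, on $\epsilon$ or on the run.*

*(b) For almost every $u\in U$, every run on $F_u$ satisfies*

$$F_u(x^k)-\min F_u=\mathcal O(k^{-\alpha})\quad\Longleftrightarrow\quad\xi_k=\mathcal O(k^{-\alpha}).\tag{3.14}$$

*Proof.* (a) Case –1– ($\gamma>\alpha/3$). Put $q=4\gamma/(\alpha+\gamma)\in(1,2]$ and $Z(\alpha,\gamma)=Z_q$. By Lemma 3, this set is null and has dimension at most $N-2+q$. Outside it, $(G_\nu)$ holds with $\nu=1-1/q$, and $3-4\nu=\alpha/\gamma$. Apply Lemma 6 with $\zeta_j=0$.

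Case –2– ($\gamma\le\alpha/3$). Put $Z(\alpha,\gamma)=\bigcap_{1<q\le2}Z_q$, which has dimension at most $N-1$. Outside it, $(G_\nu)$ holds for some $\nu>0$. Lemma 6 gives the exponent $\alpha/(3-4\nu)>\gamma$.

(b) Let $u\notin Z_2$. The implication from right to left is Case –1– with $\gamma=\alpha$. Conversely, if $\Delta_k=\mathcal O(k^{-\alpha})$, then $d_k^2=\mathcal O(k^{-\alpha})$ by $(G_{1/2})$. Now use (3.4) and $\|x^{k+1}-y^k\|\le d_{k+1}+2d_k+d_{k-1}$. □

In particular, on almost every problem the rate $\mathcal O(k^{-2})$ holds if and only if the errors are $\mathcal O(k^{-2})$. Part (a) describes how the exceptional set shrinks as the errors decrease. For example, with errors $\mathcal O(k^{-3})$, the rate $\mathcal O(k^{-2})$ can fail only on a set of dimension at most $N-\frac25$.

### 3.2 Stochastic noise

Under $\mathcal R_s$, the vector $x^{k+1}-\arg\min Q_r(\cdot,y^k)$ need not have mean zero. We center the scalar $\delta_k$ instead, and let the dissipation absorb its conditional mean.

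**Lemma 7.** *Under $\mathcal R_s$, the variables $\zeta_j=\delta_j-\mathbb E[\delta_j\mid\mathcal F_j]$ satisfy $\delta_j\le\sqrt{\varepsilon_j}+\zeta_j$ almost surely, and $\mathbb ES_n^2\le4\sum_{j<n}t_j^2\varepsilon_j$.*

*Proof.* Jensen's inequality gives $\mathbb E[\delta_j\mid\mathcal F_j]\le\sqrt{\varepsilon_j}$. The $\zeta_j$ are martingale differences with $\mathbb E\zeta_j^2\le\varepsilon_j$. Apply Doob's $L^2$ maximal inequality. □

**Theorem 2.** *Let $F$, $r$, $\alpha$ and $\gamma$ be as in Theorem 1(a), and let $u\in U\setminus Z(\alpha,\gamma)$. Every run on $F_u$ obeying $\mathcal R_s$ satisfies*

$$\mathbb E[F_u(x^k)-\min F_u]\le C\Big(k^{-\gamma}+k^{-2}\sum_{j\le k}j^{2-\alpha}\Big),\tag{3.15}$$

*where $C$ is the same for all runs with given $x^1$ and $\epsilon$. In particular, for almost every $u\in U$,*

$$\mathbb E[F_u(x^k)-\min F_u]=\begin{cases}\mathcal O(k^{-2}),&\alpha>3,\\ \mathcal O(k^{-2}\ln k),&\alpha=3,\\ \mathcal O(k^{1-\alpha}),&1<\alpha<3.\end{cases}\tag{3.16}$$

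*Proof.* Choose $\nu$ as in the proof of Theorem 1 and apply Lemma 6 to each sample path. Its constant is deterministic, so taking expectations and using Lemma 7 gives (3.15). The choice $\gamma=\alpha$ gives (3.16). □

The deterministic and stochastic rates in [16] coincide. On generic problems they differ, and Theorem 5(c) below shows that the difference is real.

## 4 Connection with the catalyst and with linear inverse problems

The catalyst scheme [9] for a proper, lower semicontinuous convex objective $G$ approximately minimizes $G(x)+\frac r2\|x-y^k\|^2$ and then extrapolates. As observed in [16], this is inexact FISTA with $f=0$ and $g=G$.

**Theorem 3.** *For every $r>0$, the conclusions of Theorems 1 and 2 hold for the catalyst scheme applied to $G-\langle u,\cdot\rangle$.*

*Proof.* Take $f=0$, $g=G$ and $L=0$. The two subproblems differ by a constant. □

The schedule of [9] for the rate $\mathcal O(k^{-2})$ uses $\alpha>4$. On almost every problem, $\alpha=2$ suffices for a deterministic inner solver, and any $\alpha>3$ suffices for a stochastic one.

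For (1.1), it is more natural to let $A$ and $b$ vary than to add a linear term. Generic uniqueness for the $\ell_1$ norm is shown in [17]. The following argument verifies $(G_{1/2})$ for general $g$.

**Theorem 4.** *Let $\alpha>1$. Suppose that $\arg\min g$ is empty or has dimension less than $M$, as is the case for every norm. Then, for almost every $(A,b)$ such that (1.1) has a minimizer, the conclusions (3.14) and (3.16) hold for (1.1) itself, that is, with $u=0$.*

*Proof.* It suffices to verify $(G_{1/2})$. Let $x^*$ be a minimizer. If $Ax^*=b$, then $x^*\in\arg\min g$, so $b\in A(\arg\min g)$. This happens only for a null set of pairs. We may therefore assume that $\eta^*=b-Ax^*$ has a nonzero coordinate $\eta_i^*$.

Let $P$ be the proximal map of $g$, and let $a_l$ denote the rows of $A$. On $\{\eta_i\ne0\}$, define $\Psi_i(z,\eta,(a_l)_{l\ne i})=(A,b)$ by solving

$$A^\top\eta=z-P(z),\qquad b=\eta+AP(z)$$

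for $a_i$ and $b$. This is a locally Lipschitz map between spaces of dimension $MN+M$. By Rademacher's theorem and the area formula [5], the points where it has no invertible derivative have a null image. We discard these images for all $i$.

Let $h\in\partial F(x)$, and put $\eta=b-Ax$ and $z=x+A^\top\eta+h$. Then $P(z)=x$. If $(x,h)$ is close to $(x^*,0)$, the image under $\Psi_i$ of $(z,\eta,(a_l)_{l\ne i})$ differs from $(A,b)$ only by $h/\eta_i$ in $a_i$ and by $\langle h,x\rangle/\eta_i$ in $b_i$. The derivative of $\Psi_i$ is invertible at the point corresponding to $(x^*,0)$. Since $P$ is nonexpansive, we get

$$\|x-x^*\|\le C\|h\|\quad\text{for all }h\in\partial F(x)\text{ with }(x,h)\text{ near }(x^*,0).$$

In particular, $x^*$ is the only minimizer. Hence $F-\min F$ has a positive lower bound on a small sphere around $x^*$. For small $h$, the function $F_h$ therefore has a minimizer $x_h$ inside this sphere, and

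$$\varphi(h)-\varphi(0)-\langle x^*,h\rangle\le\langle h,x_h-x^*\rangle\le C\|h\|^2.$$

Lemma 2 gives $(G_{1/2})$. □

## 5 Examples and sharpness

The exponent $\alpha$ in Theorem 1 is optimal by (3.14). We now treat the dimension, the range of $\alpha$ and the stochastic rate. Below, $\Delta_k=F_u(x^k)-\min F_u$.

**Theorem 5.** *Let $N\ge1$.*

*(a) Let $\alpha$ and $\gamma$ be as in Theorem 1(a), and let $d<\mathfrak d(\alpha,\gamma)$. There are an objective $F$ and a nonempty subset of $U$ of Hausdorff dimension at least $d$ such that, for each $u$ in this subset, some run has $\xi_k=\mathcal O(k^{-\alpha})$ and $\limsup k^\gamma\Delta_k=\infty$.*

*(b) There are an objective $F$ and a nonempty open subset of $U$ such that, for each $u$ in this subset and each $0<\alpha\le1$, some run has $\xi_k=\mathcal O(k^{-\alpha})$ and $\limsup k^{\alpha-2}\Delta_k>0$.*

*(c) For the same $F$ and $u$, and each $\alpha>1$, there are $c>0$ and a starting point such that, for every $n\ge2$, some run obeying $\mathcal R_s$ with $\varepsilon_k=k^{-\alpha}$ has*

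$$\mathbb E\Delta_n\ge c\,n^{-2}\sum_{j\le n}j^{2-\alpha}.$$

*If $\alpha\le3$, a single run satisfies this for infinitely many $n$.*

A deterministic run is a special stochastic run, so (a) and (b) also apply to Theorem 2.

*Proof.* We take $g=0$, $r=1$ and $L=\frac12$. It is enough to treat $N=1$. For larger $N$, add $\frac14\|x'\|^2$ in the remaining coordinates and keep those coordinates at their optimal values. This replaces a set of parameters by its product with $\mathbb R^{N-1}$, which adds $N-1$ to its dimension.

Every real sequence is then a run. With $\ddot x^k=x^{k+1}-2x^k+x^{k-1}$, its errors are $\xi_k=\frac12e_k^2$, where

$$e_k=x^{k+1}-y^k+f'(y^k)-u=\ddot x^k+(1-\beta_k)v_k+f'(y^k)-u.\tag{5.1}$$

**(a) Case –1– ($\gamma\le\alpha/3$).** One bad parameter suffices. Let $f(x)=\frac14\max\{x,0\}^2$ and $u=0$. For $K=4^j$, $j\ge2$, put $V=K^{1-\alpha/2}$. With $\phi(s)=s(1-s)^2$, define

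$$x^{2K-i}=-VK\phi(i/K),\qquad x^{2K+4+i}=-\tfrac14VK\phi(i/K)\qquad(0\le i\le K),$$

and $(x^{2K+1},x^{2K+2},x^{2K+3})=(V/2,V/2,V/4)$. All other iterates are zero.

Let $T(y)=y-f'(y)$. This map is nonexpansive and fixes $(-\infty,0]$. On each block we have

$$x^{k+1}=T(2x^k-x^{k-1})+\mathcal O(V/K).$$

For $2K\le k\le2K+4$, this follows by substituting the consecutive values $-V,0,V/2,V/2,V/4,0,-V/4$, which are exact up to $\mathcal O(V/K)$. For the other indices, it follows from $x^{k+1}\le0$ and $\ddot x^k=\mathcal O(V/K)$.

Since also $(1-\beta_k)v_k=\mathcal O(V/K)$, we obtain $e_k=x^{k+1}-T(y^k)=\mathcal O(k^{-\alpha/2})$. However, $\Delta_{2K+1}=K^{2-\alpha}/16$. So this example rules out every exponent $\gamma>\alpha-2$.

**(a) Case –2– ($\gamma>\alpha/3$).** Choose $\gamma'$ with $\max\{\alpha/3,\alpha-2\}<\gamma'<\gamma$, and put $\mu=(3\gamma'-\alpha)/(\alpha+\gamma')\in(0,1)$. Then

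$$\gamma'=\frac{\alpha(1+\mu)}{3-\mu},\qquad\frac{3-\mu}\alpha>1-\mu.\tag{5.2}$$

As $\gamma'\uparrow\gamma$, we have $N-1+\mu\to\mathfrak d(\alpha,\gamma)$. It therefore suffices to construct a bad set of dimension at least $\mu$ on the line.

*The set.* Fix $j_0\ge2/\min\{\mu,1-\mu\}$. Put $\ell_0=1/8$, $\ell_j=\ell_{j-1}^{\,j+j_0}$ and $m_j=\lfloor\ell_j^{-\mu}\rfloor$. Start with $I_0=[0,\ell_0]$. To obtain $I_j$, split the middle third of each interval of $I_{j-1}$ into $m_j$ equal cells, and keep a closed interval of length $\ell_j$ at the center of each cell.

Since $m_j\ell_j\le\ell_{j-1}/8$, the intervals of $I_j$ are separated by gaps of at least $\ell'_j=\ell_{j-1}/(6m_j)$, and the $\ell'_j$ decrease. Also $m_1\cdots m_j=\ell_j^{-\mu+o(1)}$. For such a nested construction, [6, Example 4.6] gives

$$\dim_H\bigcap_jI_j\ge\liminf_j\frac{\ln(m_1\cdots m_{j-1})}{-\ln(m_j\ell'_j)}=\mu.$$

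*The objective.* Writing $|I_j|$ for the total length of $I_j$, define

$$\Phi(u)=\int_0^u\Big(2+\sum_{j\ge1}\frac{\ell_{j-1}^2}{|I_j|}\mathbf 1_{I_j}(t)\Big)dt,\qquad f'=\Phi^{-1}.$$

Then $f$ is convex and $f'$ is $\frac12$-Lipschitz. Fix $u\in\bigcap_jI_j$, so that $x^*=\Phi(u)$. For a large $j$, write $\ell=\ell_j$ and

$$\frac1\lambda=2+\sum_{i\le j}\frac{\ell_{i-1}^2}{|I_i|}=\ell^{\mu-1+o(1)}.$$

The point $u$ lies in the middle third of an interval of $I_j$. So, for $|\eta|\le\ell/3$, we have $\Phi(u+\eta)-\Phi(u)=\eta/\lambda+\vartheta$. The remainder $\vartheta$ comes from the levels $i>j$; it satisfies $\vartheta\eta\ge0$ and $|\vartheta|\le2\ell^2$. Inverting gives

$$|f'(x^*+s)-u-\lambda s|\le2\lambda\ell^2\qquad\text{for }|s|\le\frac\ell{3\lambda}.\tag{5.3}$$

*The run.* Let $\omega\in(0,\pi)$ satisfy $2-2\cos\omega=\lambda$, so that $\omega=\mathcal O(\sqrt\lambda)$. Put

$$B=\frac\ell{9\lambda},\qquad J=\lceil1/\lambda\rceil,\qquad K=\lfloor(\ell^2\lambda)^{-1/\alpha}\rfloor=\ell^{-(3-\mu)/\alpha+o(1)}.$$

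By (5.2), $J=o(K)$. With $\chi(s)=\max\{1-s^2,0\}^2$, define

$$x^{K+i}=x^*+B\chi(i/J)\cos(\omega i)\qquad(|i|\le J).$$

Do this for all large $j$, for which the blocks are disjoint, and put $x^k=x^*$ elsewhere.

On a block, $|y^k-x^*|\le3B$, $v_k=\mathcal O(B\sqrt\lambda)$ and $1-\beta_k=\mathcal O(\lambda)$. Since $\chi'$ is Lipschitz,

$$\ddot x^k+\lambda(x^k-x^*)=\mathcal O\big(B\omega/J+B/J^2\big)=\mathcal O(B\lambda^{3/2}).$$

Equations (5.1) and (5.3) now give $e_k=\mathcal O(B\lambda^{3/2}+\lambda\ell^2)=\mathcal O(\ell\sqrt\lambda)$. Hence $\xi_k=\mathcal O(k^{-\alpha})$. On the other hand, integrating (5.3) and using (5.2) gives

$$\Delta_K\ge\tfrac12\lambda B^2-2\lambda\ell^2B=\ell^{1+\mu+o(1)}=K^{-\gamma'+o(1)}.$$

Since $\gamma'<\gamma$, this proves (a).

**(b)** Let $f'(x)=\frac12\max\{-1,\min\{1,x\}\}$ and $|u|<\frac12$. Put $\sigma_i=(-1)^i$ and $c_i=\frac12-\sigma_iu$, so that $f'(y)-u=\sigma_ic_i$ whenever $\sigma_iy\ge1$. Starting from a large integer $k_0$, set

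$$V_i=k_i^{1-\alpha/2},\qquad m_i=\lceil2V_i/c_i\rceil,\qquad k_{i+1}=k_i+m_i.$$

For $-1\le s\le m_i$, define $x^{k_i+s}=\sigma_iP_i(s)$. Here $P_i$ is the polynomial of degree at most three with

$$P_i(-1)=-3-V_i,\quad P_i(0)=-3,\quad P_i(m_i-1)=3+V_{i+1},\quad P_i(m_i)=3.$$

Consecutive pieces agree on their overlaps. The finitely many earlier iterates are arbitrary. We can write

$$P_i(s)=-3+V_is+s(s+1)\big[-\tfrac12c_i+A_i+B_i(s-m_i)\big].$$

The value of $P_i(m_i)$ gives $A_i=\mathcal O(1/V_i)$. The value of $P_i(m_i)-P_i(m_i-1)$ gives

$$m_i(m_i-1)B_i=c_im_i-V_i-V_{i+1}-2m_iA_i=\mathcal O(1+V_i^2/k_i).$$

Since $\alpha\le1$, we have $V_i^2\ge k_i$. Thus $B_i=\mathcal O(1/k_i)$, and $P_i''=-c_i+\mathcal O(k_i^{-\alpha/2})$ on $[-1,m_i]$.

For large $k_0$, it follows that $P_i$ is concave there and $P_i(1)\ge3$. Hence $P_i\ge3$ on $[1,m_i]$. For $k_i\le k<k_{i+1}$ we have $(1-\beta_k)v_k=\mathcal O(k^{-\alpha/2})$, so

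$$\sigma_iy^k=\sigma_i\big[x^{k+1}-\ddot x^k-(1-\beta_k)v_k\big]\ge1.$$

Now (5.1) gives $e_k=\mathcal O(k^{-\alpha/2})$. At the middle of each piece, $|x^k|$ and $\Delta_k$ are of order $V_i^2$, that is, of order $k^{2-\alpha}$.

**(c)** Keep $f$ and $u$ as in (b), and let $x^1=0$. Solving (5.1) gives

$$x^n=\sum_{j<n}\Gamma_j\big(e_j-f'(y^j)+u\big),\qquad\Gamma_j=\sum_{i=j+1}^n\ \prod_{l=j+1}^{i-1}\beta_l\le n.$$

For $j\le n/2$, each of the first $j$ products has at most $j-1$ factors, all at least $(j-1)/(j+3)$ by Lemma 1. Hence $\Gamma_j\ge\mathrm e^{-4}j$.

Let the $e_j$ be independent and symmetric. For $j\le n/2$, let $|e_j|=h_j:=2\mathrm e^4n^2/j$ with probability $q_j=j^{-\alpha}/h_j^2$. In all other cases let $e_j=0$. This run obeys $\mathcal R_s$, and $\sum q_j\le\frac12$.

With probability at least $\frac12\sum q_j$, exactly one $e_j$ is nonzero. Since $|f'-u|\le1$, we then have $|x^n|\ge2n^2-n^2=n^2$, and so $\Delta_n\ge(\frac12-|u|)(n^2-1)$. Therefore

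$$\mathbb E\Delta_n\ge c'n^2\sum_{j\le n/2}q_j\ge c\,n^{-2}\sum_{j\le n}j^{2-\alpha}.$$

For a single run, let $n_0=4$ and $n_i=n_{i-1}^2$. Use the errors designed for $n_i$ at the times $n_{i-1}\le j\le n_i/2$, and zero errors at all other times. The probabilities still sum to at most $\frac12$. If $\alpha\le3$, these times carry a fixed fraction of $\sum_{j\le n_i}j^{2-\alpha}$, so the same argument applies at every $n_i$. □

## 6 Conclusion

For errors of order $k^{-\alpha}$ with $\alpha>1$, inexact FISTA has the rate $\mathcal O(k^{-\alpha})$ on almost every convex problem. The accelerated rate $\mathcal O(k^{-2})$ then needs only $\alpha\ge2$ for deterministic errors and $\alpha>3$ for stochastic errors, in place of $\alpha>4$. For each positive exponent $\gamma\in(\alpha-2,\alpha]$, the supremum over all objectives of the dimension of the exceptional set is exactly $\mathfrak d(\alpha,\gamma)$. The constants in our bounds depend on the problem, and the genericity statements rely on finite dimension.

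## References

[1] J.-F. Aujol and C. Dossal. Stability of over-relaxations for the forward-backward algorithm, application to FISTA. *SIAM Journal on Optimization*, 25(4), 2015.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[3] Z. Buczolich and S. Seuret. Multifractal properties of typical convex functions. arXiv:1704.02816, 2017.

[4] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. arXiv:1005.1082, 2010.

[5] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[6] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd edition. Wiley, 2003.

[7] B. Li, B. Shi and Y. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM Journal on Optimization*, 34(2), 2024.

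[8] J. Liang, J. Fadili and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. arXiv:1503.03703, 2015.

[9] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. In *Advances in Neural Information Processing Systems*, pages 3384–3392, 2015.

[10] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[11] S. Rebegoldi and L. Calatroni. Scaled, inexact and adaptive generalized FISTA for strongly convex optimization. arXiv:2101.03915, 2021.

[12] S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

[13] M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, pages 1458–1466, 2011.

[14] O. Sebbouh, C. Dossal and A. Rondepierre. Nesterov's acceleration and Polyak's heavy ball method in continuous time: convergence rate analysis under geometric conditions and perturbations. arXiv:1907.02710, 2019.

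[15] B. Shi, S. S. Du, M. I. Jordan and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Mathematical Programming*, 195, 2022.

[16] T. Sun, R. Barrio, H. Jiang and L. Cheng. Convergence rates of accelerated proximal gradient algorithms under independent noise. Manuscript dated October 24, 2017.

[17] R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

[18] S. Villa, S. Salzo, L. Baldassarre and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM Journal on Optimization*, 23(3):1607–1633, 2013.
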